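\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{\mathbf{K}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A note on the optimal number of evaluations for phaseless interpolation in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We show that every real polynomial of degree at most $n$ can be recovered up to a sign, exactly and deterministically, from $n+2$ absolute values, using a number of real arithmetic operations polynomial in $n$. Only the last node is chosen adaptively, and no method uses fewer values. This answers a question of Przyby{\l}ek and Siedlecki. For complex polynomials the least number of values that allows exact identification, $2n+2$, also suffices in polynomial time. There the recovery is exact if the machine may extract the roots of one polynomial, and otherwise it reaches any relative accuracy prescribed in advance.
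\end{abstract}

\section{Introduction}

A polynomial of degree at most $n$ is determined by $n+1$ of its values, and it is easy to compute from them. If only the moduli of the values are observed, we can at best find the polynomial up to a constant of modulus one. The number of observations needed for this is one question, and the work needed to process them is another.

Przyby{\l}ek and Siedlecki \cite{PS19} studied both questions on a machine that computes with real numbers. For real polynomials they gave a polynomial-time method with $2n+1$ evaluations and an exponential-time method with $n+2$ adaptive evaluations. For complex polynomials they gave a polynomial-time method with $(2n+1)^2$ evaluations and the lower bound $2n+2$. They asked whether $n+2$ values can be processed faster and, over both fields, how few evaluations allow identification in polynomial time.

The same authors later considered rational data \cite{PS26}. They obtained polynomial time with $2n-k$ evaluations for each constant $k$, and showed that the last of $n+2$ nodes can be selected in polynomial time. They also proved that reconstruction from $(1+c)n+2$ values is NP-complete for $0\le c<1$. As they point out, this hardness result does not cover nodes chosen interactively. In the complex case $4n$ fixed nodes suffice \cite{BH}, and $4n-O(\log n)$ are necessary when the nodes are fixed \cite{HMW}.

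We show that polynomial time requires no additional evaluations in the real case, nor in the complex case once roots can be extracted. Our results, for $n\geq1$, are the following.
\begin{itemize}
\item Real polynomials can be identified in polynomial time from $n+2$ evaluations, which is optimal (Theorem~\ref{t:real}).
\item If the coefficients lie in a proper subfield of $\R$, the $n+2$ real nodes can be fixed in advance. No nonadaptive method of bounded cost uses fewer (Theorem~\ref{t:subfield}).
\item Complex polynomials can be identified in polynomial time from $2n+2$ evaluations and one extraction of the roots of a polynomial of degree $2n$. Without root extraction, $2n+2$ evaluations give relative accuracy $\varepsilon$ at a cost polynomial in $n$ and $\log(1/\varepsilon)$; the last node then depends on $\varepsilon$ (Theorem~\ref{t:complex}). Exact identification from fewer evaluations is impossible (Theorem~\ref{t:lower}).
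\end{itemize}
The algorithms are deterministic and work for every input. Their cost does not depend on the size of the coefficients or on the distances between the roots.

The last evaluation has to single out one of exponentially many candidates, which is a subset sum problem. The use of lattice reduction for such problems goes back to Lagarias and Odlyzko \cite{LO}. Andoni et al.\ \cite{AHSS} and Song, Zadik and Bruna \cite{SZB} applied it to real phase retrieval in dimension $d$ from $d+1$ Gaussian measurements, with success with high probability. Here the last measurement has only one free parameter, its node, and we must choose it so that the instance is easy for arbitrary real data. We do this with the decomposition of Frank and Tardos \cite{FT}. It shows that the small integer combinations of given real numbers have only polynomially many orders of magnitude.

Section~\ref{s:frame} fixes the model, and Section~\ref{s:sums} contains three lemmas on integer combinations. Sections~\ref{s:real} and~\ref{s:complex} treat real and complex polynomials. Section~\ref{s:summary} lists what remains open.

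\section{Computational framework and problem statement}
\label{s:frame}

Throughout, $n\ge1$. For a subfield $\K$ of $\C$, we write $\K_n[x]$ for the polynomials over $\K$ of degree at most $n$. A \emph{phaseless evaluation} of $p$ at a \emph{node} $z$ returns $|p(z)|$. Nodes are real if $\K\subseteq\R$ and complex if $\K=\C$. Evaluations are \emph{adaptive} if a node may depend on the earlier answers, and \emph{nonadaptive} otherwise. An algorithm \emph{identifies} $p$ if it outputs the coefficients of $up$ for some $u$ with $|u|=1$.

As in \cite{PS19}, computations take place on a real Blum--Shub--Smale machine \cite{BSS}, with complex numbers stored as pairs of reals. The \emph{cost} is the number of steps in the worst case over all $p$. We count evaluations, arithmetic operations and comparisons, including those spent on choosing the nodes. The machine of \cite{PS19} can also compute square roots and sines. Our lower bounds allow these instructions, and our algorithms do not use them. A polynomial-time Turing computation on stored bits can be simulated at polynomial cost.

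Only Theorem~\ref{t:complex}(a) uses one further instruction, \emph{root extraction}. It returns the complex roots of a monic real polynomial, listed with multiplicities.

For a polynomial $p$, the norm $\|p\|_1$ is the sum of the moduli of its coefficients, and $\bar p$ is the polynomial with conjugate coefficients. A vector $w\in\R^r$ is \emph{accessible} if, for every $b\in\Z^r$, the sign of $w\cdot b$ can be found at a cost polynomial in $r$ and the bit length of $b$. A stored vector is accessible. So is a vector for which only the numbers $\exp(2w_j)$ are stored: we compute $\prod_j\exp(2w_j)^{b_j}$ by repeated squaring and compare it with $1$.

We use three known polynomial-time algorithms.
\begin{description}
\item[Simultaneous approximation] \cite[Proposition 1.39]{LLL}. Given $\alpha\in\Q^r$ and a rational $0<\eta<1$, one can find $v\in\Z^r$ and an integer $1\le q\le 2^{r(r+1)/4}\eta^{-r}$ with $\|q\alpha-v\|_\infty\le\eta$.
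\item[Close vectors] \cite{Babai}. Given a basis of an integer lattice of rank $r$ and an integer target vector, one can find a lattice point whose Euclidean distance from the target is at most $2^r$ times the least possible.
\item[Approximate roots] \cite{Pan}. If a monic polynomial of degree $r$ has all its roots in the unit disc, they can be listed with multiplicities, to within $2^{-b}$, in time polynomial in $r$ and $b$. Only polynomially many bits of the coefficients are needed.
\end{description}
The bits required by the last algorithm can be obtained by bisection, since the coefficients have modulus at most $2^r$.

\section{Integer combinations of real numbers}
\label{s:sums}

Put
$$Q(r,N)=2^{r^2}(4N)^r,\qquad B_r=(r+1)!\,Q(r+1,r+1)^r .$$
Then $\log B_r=O(r^3)$ and $\log Q(r,B_r)=O(r^4)$. We call $m\in\Z^r$ \emph{short} if $\|m\|_1\le B_r$.

The first lemma is the decomposition of Frank and Tardos \cite{FT}. We include the proof because we need it for vectors that are merely accessible.

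\begin{lemma}\label{l:FT}
Let $w\in\R^r$ be accessible, let $N\ge1$ be an integer, and let $Q=Q(r,N)$. At a cost polynomial in $r$ and $\log N$ one can compute $v_1,\ldots,v_d\in\Z^r$, with $d\le r$ and $\|v_k\|_\infty\le Q$, for which there are positive numbers $\lambda_k$ with the following properties.
\begin{enumerate}
\item $w=\lambda_1v_1+\cdots+\lambda_dv_d$.
\item If $m\in\Z^r$, $\|m\|_1\le N$, and $k$ is the first index with $v_k\cdot m\ne0$, then
$$\lambda_k/2\le|w\cdot m|\le 2NQ\lambda_k .$$
\end{enumerate}
If $w$ is stored, the numbers $\lambda_k$ are computed as well.
\end{lemma}

\begin{proof}
Start with $u_1=w$. Suppose that $u_k\neq0$ and let $\mu=\|u_k\|_\infty$. By bisection find a rational vector within $1/(4NQ)$ of $u_k/\mu$ in each coordinate. Simultaneous approximation with $\eta=1/(4N)$ then gives an integer $1\le q_k\le Q$ and $v_k\in\Z^r$ such that
$$\|q_ku_k/\mu-v_k\|_\infty\le\frac1{2N}.$$
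In particular $\|v_k\|_\infty\le Q$. Set $\lambda_k=\mu/q_k$ and $u_{k+1}=u_k-\lambda_kv_k$, so that $\|u_{k+1}\|_\infty\le\lambda_k/(2N)$.

Wherever $u_k/\mu$ has a coordinate $0$ or $\pm1$, the coordinate of $q_ku_k/\mu$ is an integer, and hence equals that of $v_k$. Thus the support of $u_{k+1}$ is strictly smaller than that of $u_k$. The process ends after at most $r$ steps, which gives the first property. For $m$ and $k$ as in the second property,
$$w\cdot m=\lambda_k(v_k\cdot m)+u_{k+1}\cdot m,$$
where $1\le|v_k\cdot m|\le NQ$ and $|u_{k+1}\cdot m|\le\lambda_k/2$. Both inequalities follow.

It remains to see that access to $w$ is enough. The vectors $U_k=q_1\cdots q_{k-1}u_k$ satisfy $U_{k+1}=q_kU_k-\|U_k\|_\infty v_k$. By induction, every coordinate of $U_k$ equals $w\cdot b$ for a known $b\in\Z^r$ with $\|b\|_1\le(2Q)^{k-1}$. Testing whether $U_k=0$, finding its largest coordinate and performing the bisections therefore require only signs of numbers $w\cdot b$, with $b$ of polynomial bit length.
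\end{proof}

The next lemma solves a subset sum problem up to short relations. It is a form of integer relation detection; compare \cite{HJLS}.

\begin{lemma}\label{l:decode}
Let $w\in\R^r$ and $y=w\cdot e$, where $e\in\{-1,0,1\}^r$ is unknown. If $(w,y)$ is accessible, then at a cost polynomial in $r$ one can find $\hat e\in\Q^r$ such that $\hat e-e$ is a linear combination of short vectors $m$ with $w\cdot m=0$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:FT} to $(w,y)\in\R^{r+1}$ with $N=r+1$. Let $(V\,|\,c)$ be the matrix with rows $v_k$, where $c$ is its last column. The vector $(e,-1)$ is orthogonal to $(w,y)$ and has $1$-norm at most $N$. By the second property it is orthogonal to every $v_k$, so $Ve=c$. Let $\hat e$ be any rational solution of this linear system.

By Cramer's rule, $\ker V$ has a basis of integer vectors whose entries have modulus at most $r!\,Q(r+1,r+1)^r$. These vectors are short. By the first property $w$ lies in the row space of $V$, so they are orthogonal to $w$. Finally, $\hat e-e\in\ker V$.
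\end{proof}

The third lemma chooses the node. It finds one value of $t$ at which none of exponentially many polynomials in $t$ suffers from cancellation.

\begin{lemma}\label{l:select}
There is an integer $H=H(r,D)=O(D^2r^2(r^4+\log D))$ with the following property. Given stored vectors $a_1,\ldots,a_D\in\R^r$ and an integer $h_0\ge1$, one can find, at a cost polynomial in $r$, $D$ and $h_0$, an integer $h\in[h_0,h_0+H]$ such that for $t=2^{-h}$ and every short $m$
\begin{equation}\label{e:dominant}
\Bigl|\sum_{l=1}^D(a_l\cdot m)\,t^l\Bigr|\ \ge\ \frac34\max_{1\le l\le D}|a_l\cdot m|\,t^l .
\end{equation}
\end{lemma}

\begin{proof}
Write $B=B_r$ and $Q=Q(r,B)$. Apply Lemma~\ref{l:FT} with $N=B$ to each $a_l$, and let $\Lambda_l$ be the resulting set of at most $r$ numbers $\lambda_k$. For short $m$, either $a_l\cdot m=0$, or
\begin{equation}\label{e:scales}
\lambda/2\le|a_l\cdot m|\le2BQ\lambda\quad\text{for some }\lambda\in\Lambda_l .
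\end{equation}
Let $G=16DBQ$. Call $h$ \emph{bad} if there are $l<l'$, $\lambda\in\Lambda_l$ and $\lambda'\in\Lambda_{l'}$ with
$$G^{-1}<\frac{\lambda\,2^{-hl}}{\lambda'\,2^{-hl'}}<G .$$
This quotient at least doubles when $h$ increases by one. Hence there are at most
$$H=D^2r^2\bigl(2\lceil\log_2G\rceil+1\bigr)$$
bad integers. Test $h=h_0,h_0+1,\ldots$ and stop at the first one that is not bad.

Let $m$ be short. By \eqref{e:scales}, any two nonzero numbers among the $|a_l\cdot m|\,t^l$ differ by a factor of at least $G/(4BQ)=4D$. So the terms other than the largest add up to at most a quarter of the largest, which proves \eqref{e:dominant}.
\end{proof}

\section{Real polynomials}
\label{s:real}

We first remove the exponential cost from \cite[Theorem 3.2]{PS19}.

\begin{theorem}\label{t:real}
Let $x_0,\ldots,x_n$ be any distinct real numbers. Every $p\in\R_n[x]$ can be identified, at a cost polynomial in $n$, from phaseless evaluations at $x_0,\ldots,x_n$ and at one adaptively chosen node $2^h$, where $h$ is a positive integer and $h=O(n^8)$. No algorithm, whatever its cost, identifies all of $\R_n[x]$ from $n+1$ adaptive phaseless evaluations.
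\end{theorem}

\begin{proof}
Let $L_0,\ldots,L_n$ be the Lagrange basis for the given nodes, and put $g_j=|p(x_j)|\,L_j$. These polynomials are known after $n+1$ evaluations. Each of $p$ and $-p$ has the form $\sum_je_jg_j$ with $e\in\{-1,1\}^{n+1}$.

Take $r=D=n+1$, and let $a_l$ be the vector of the coefficients of $x^{n+1-l}$ in $g_0,\ldots,g_n$. Lemma~\ref{l:select} with $h_0=1$ gives $h=O(n^8)$. Put $t=2^{-h}$, $\xi=2^h$ and $w=(g_0(\xi),\ldots,g_n(\xi))$. Then
$$w\cdot m=\xi^{n+1}\sum_{l=1}^D(a_l\cdot m)\,t^l .$$
By \eqref{e:dominant}, a short $m$ with $w\cdot m=0$ has $a_l\cdot m=0$ for all $l$. In other words,
\begin{equation}\label{e:faithful}
m\ \text{short and}\ w\cdot m=0\quad\Longrightarrow\quad\sum_jm_jg_j=0 .
\end{equation}

Now evaluate $y=|p(\xi)|$. Replacing $p$ by $-p$ if necessary, we may assume that $p(\xi)=y$. Writing $p=\sum_je_jg_j$, we have $y=w\cdot e$. Let $\hat e$ be the vector found by Lemma~\ref{l:decode}. By \eqref{e:faithful}, $\sum_j\hat e_jg_j=\sum_je_jg_j=p$, and we output this polynomial.

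For the lower bound, run an algorithm on $p=1$ and extend its nodes, if necessary, to $n+1$ distinct points. The polynomial in $\R_n[x]$ that equals $-1$ at one of these points and $1$ at the others gives the same answers, and it is not $\pm1$.
\end{proof}

If the values are rational, a common denominator tells us how large a node must be to separate all candidates \cite[Theorem 4]{PS26}. For real values no bound on their size does this.

\begin{example}
Let $n=2$ and take the nodes $0,1,2$. For $\xi>2$ put
$$p_\pm(x)=x(x-1)\pm\frac{(x-2)(x-\xi)}{\xi}.$$
Both polynomials give the answers $2$, $1-1/\xi$, $2$, and both equal $\xi(\xi-1)$ at $\xi$. Thus answers in $[1/2,2]$ can make an arbitrarily large node useless. Which node fails is decided by the tiny integer combination $|p(0)|-2|p(1)|=2/\xi$. Lemma~\ref{l:select} detects such combinations at a cost that does not depend on how small they are.
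\end{example}

For a subfield $\A$ over which $\R$ is transcendental, \cite[Theorem 3.3]{PS19} uses $n+2$ nonadaptive evaluations at exponential cost. The next theorem weakens the hypothesis, makes the cost polynomial, and shows that the count cannot be lowered at any bounded cost.

\begin{theorem}\label{t:subfield}
Let $\A$ be a proper subfield of $\R$. There is a real number $\xi$, depending on $\A$ and $n$, such that every $p\in\A_n[x]$ can be identified at a cost polynomial in $n$ from $\xi$ and the phaseless evaluations at $0,1,\ldots,n,\xi$. No algorithm of finite worst-case cost identifies all of $\A_n[x]$ from $n+1$ nonadaptive phaseless evaluations.
\end{theorem}

\begin{proof}
Some real $\xi$ is not a root of any nonzero polynomial in $\A_n[x]$. Otherwise the primitive element theorem would give $[\R:\A]\le n$. The Artin--Schreier theorem would then give $[\C:\A]\le2$, that is, $\A=\R$.

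Define $g_j$ and $w$ as in the previous proof, with $x_j=j$ and this $\xi$. Since $g_j\in\A_n[x]$, the implication \eqref{e:faithful} holds. The rest of that algorithm applies unchanged.

For the lower bound, suppose that an algorithm uses fixed distinct nodes $x_0,\ldots,x_n$ and stops within $C$ steps for every $p\in\A_n[x]$. Run it for $C$ steps on an arbitrary $p\in\R_n[x]$. We claim that there is an open dense set $U\subseteq\R_n[x]$ on which the sequence of instructions is locally constant and every computed number is locally an analytic function of $p$.

Start with the set where no $p(x_j)$ vanishes. At each step, keep only the points near which the tested number, divisor or radicand is either nowhere zero or identically zero. For an analytic function these points form an open dense set, and the claim follows by induction. No illegal operation occurs on $U$, and the algorithm stops there, because every open set meets $\A_n[x]$.

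The output $\psi(p)$ satisfies $\psi(p)^2=p^2$ on a dense subset of $U$, hence on all of $U$. Let $T$ be the linear involution of $\R_n[x]$ that changes the sign of $p(x_0)$ and preserves $p(x_1),\ldots,p(x_n)$. Choose $p\in U\cap T(U)$. The polynomials $p$ and $Tp$ give the same answers, so $\psi(p)=\psi(Tp)$ and $Tp=\pm p$. This is impossible, since $p(x_0)$ and $p(x_1)$ are nonzero.
\end{proof}

\section{Complex polynomials}
\label{s:complex}

The bound $2n+2$ appears in \cite[Corollary 4.1]{PS19}, with an argument for nodes fixed in advance; see also \cite{Xu}. We need it for adaptive nodes, so we give a proof.

\begin{theorem}\label{t:lower}
No algorithm identifies all of $\C_n[x]$ from at most $2n+1$ phaseless evaluations, whatever rule it uses to choose the nodes.
\end{theorem}

\begin{proof}
We may assume that exactly $2n+1$ distinct nodes are always used. Answer $1$ at the first $n+1$ of them. By Lagrange interpolation, the polynomials consistent with these answers, taken up to a phase, form a torus $M$ of dimension $n$. For each $z$, the function $p\mapsto|p(z)|^2$ is smooth on $M$.

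Treat each of the next $n-1$ nodes as follows. If the function is constant on $M$, answer accordingly and keep $M$. Otherwise, by Sard's theorem, it has a regular value strictly between its minimum and its maximum. Give the corresponding answer and replace $M$ by a component of the level set. In both cases $M$ remains a nonempty compact connected manifold without boundary, and its dimension drops by at most one.

After $2n$ answers $\dim M\ge1$, so $M$ contains a circle. A continuous real function on a circle is not injective. Hence two points of $M$ also give the same last answer.
\end{proof}

The modulus on the real line determines a polynomial up to a phase and up to reflections of its roots in that line; this is classical \cite{Walther}. After taking logarithms, one evaluation off the line becomes a subset sum over the roots. Its terms are power series in the node, so we need to control their tails.

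Let $\omega=2+i$. Since $\omega^2\equiv-\omega\pmod5$, we have $\Im\omega^l\equiv\pm1\pmod5$. Hence $1\le|\Im\omega^l|\le3^l$ for all $l\ge1$.

\begin{lemma}\label{l:log}
Let $\tau_1,\ldots,\tau_r$ be stored complex numbers with $|\tau_j|\le1$, and let $D=2r$. At a cost polynomial in $r$ one can find an integer $h$ with $6r+5\le h\le6r+5+H(r,D)$ such that, for $s=\omega2^{-h}$, the vector $w$ with coordinates
\begin{equation}\label{e:w}
w_j=\log|1-\tau_js|-\log|1-\bar\tau_js|
\end{equation}
satisfies, for every short $m$,
\begin{equation}\label{e:loglower}
|w\cdot m|\ \ge\ \frac{2^{-hD}}{2r}\,\max_{1\le l\le D}\Bigl|\sum_jm_j\Im\tau_j^l\Bigr| .
\end{equation}
\end{lemma}

\begin{proof}
For $l\ge1$ put
$$a_l=\frac2l\,\Im(\omega^l)\,\bigl(\Im\tau_1^l,\ldots,\Im\tau_r^l\bigr).$$
Choose $h$ by Lemma~\ref{l:select} for $a_1,\ldots,a_D$ and $h_0=6r+5$, and let $t=2^{-h}$. The series of the logarithm gives $w=\sum_{l\ge1}a_lt^l$.

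Fix a short $m$ and write
$$\sigma_l=\sum_jm_j\Im\tau_j^l,\qquad S=\max_{1\le l\le D}|\sigma_l|,\qquad A=\max_{1\le l\le D}|a_l\cdot m| .$$
Then $A\ge S/r$. The sequence $\sigma_l$ satisfies the linear recurrence with characteristic polynomial $\prod_j(X-\tau_j)(X-\bar\tau_j)$. This polynomial has degree $D$ and $1$-norm at most $4^r$. By induction, $|\sigma_l|\le4^{r(l-D)}S$ for $l>D$. For these $l$ we get
$$|a_l\cdot m|\le\frac2l\,3^l\,4^{r(l-D)}\,rA\le9^r(3\cdot4^r)^{l-D}A .$$
As $t\le2^{-6r-5}$, it follows that
$$\sum_{l>D}|a_l\cdot m|\,t^l\le6\cdot36^r\,t\cdot At^D\le\tfrac14At^D .$$
By \eqref{e:dominant}, the sum of the first $D$ terms has modulus at least $\frac34At^D$. Therefore $|w\cdot m|\ge\frac12At^D\ge St^D/(2r)$.
\end{proof}

\begin{theorem}\label{t:complex}
There are deterministic algorithms that evaluate $|p|$ at $0,1,\ldots,2n$ and at no more than one adaptively chosen node, and achieve the following for every $p\in\C_n[x]$.
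\begin{enumerate}
\item[(a)] With one root extraction in degree $2n$, the polynomial $p$ is identified exactly, at a cost polynomial in $n$.
\item[(b)] Without root extraction, given $0<\varepsilon<1/2$ in advance, the algorithm outputs $\tilde p$ such that $\|\tilde p-up\|_1\le\varepsilon\|p\|_1$ for some $u$ with $|u|=1$. The cost is polynomial in $n$ and $\log(1/\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Normalization.} Choose $k\in\{0,\ldots,2n\}$ with the largest $|p(k)|$. If this value is zero, then $p=0$. Otherwise let $\Gamma=(2n+1)^{n+1}$. Lagrange interpolation at the points $-k,\ldots,n-k$ gives
$$\|p(k+x)/p(k)\|_1\le(n+1)(2n+1)^n\le\Gamma .$$
This polynomial has constant term $1$, so the reciprocals of its roots have modulus at most $\Gamma$. With $R=2\Gamma$ we can thus write
$$f(x)=\frac{p(k+x/R)}{p(k)}=\prod_{j=1}^n(1-\rho_jx),\qquad|\rho_j|\le\tfrac12,$$
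where some $\rho_j$ may be zero. It suffices to find $f$, because $|p(k)|\,f(R(x-k))$ equals $p$ up to a phase. In turn, Newton's identities give $f$ from the power sums $\pi_l=\sum_j\rho_j^l$, $1\le l\le n$.

The real polynomial $F=f\bar f$ has degree at most $2n$ and satisfies $F(R(j-k))=|p(j)|^2/|p(k)|^2$ for $0\le j\le2n$. We compute it by interpolation. Let $r=2n$ and $D=2r$, and let $\tau_1,\ldots,\tau_r$ be the roots of the monic polynomial $X^rF(1/X)$. They are the numbers $\rho_j$ together with their conjugates. Hence, for some $e\in\{0,1\}^r$ with $n$ ones,
\begin{equation}\label{e:power}
\Re\pi_l=\frac12\Re\sum_j\tau_j^l,\qquad\Im\pi_l=\sum_je_j\Im\tau_j^l\qquad(l\ge1).
\end{equation}

In both algorithms the last node is $k+s/R$, where $s=\omega2^{-h}$ and $h\ge6r+5$. The evaluation there gives $|f(s)|$. With $w$ as in \eqref{e:w}, put
$$y=\log|f(s)|-\log|\bar f(s)|=w\cdot e .$$
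The number $\exp(2y)=|f(s)|^4/|F(s)|^2$ can be computed exactly.

\medskip
\emph{Proof of (a).} Obtain the $\tau_j$ by root extraction, choose $h$ by Lemma~\ref{l:log}, and make the last evaluation. The numbers $\exp(2w_j)=|1-\tau_js|^2/|1-\bar\tau_js|^2$ can also be computed exactly, so $(w,y)$ is accessible. Let $\hat e$ be given by Lemma~\ref{l:decode}.

By \eqref{e:loglower}, every short $m$ with $w\cdot m=0$ satisfies $\sum_jm_j\Im\tau_j^l=0$ for $1\le l\le D$. Hence \eqref{e:power} remains true for $l\le n$ when $e$ is replaced by $\hat e$. This gives $\pi_1,\ldots,\pi_n$, and so $p$ up to a phase.

\medskip
\emph{Proof of (b).} Let $\delta=2^{-b}\le1/2$, with $b$ specified below. Compute approximate roots $\tilde\tau_j$, and number the true roots so that $|\tilde\tau_j-\tau_j|\le\delta$. Then $|\tilde\tau_j|\le1$. Choose $h$ by applying Lemma~\ref{l:log} to the $\tilde\tau_j$, and let $\tilde w$ be the corresponding vector \eqref{e:w}. Note that $h=O(n^8)$ independently of $\delta$, and that
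$$|\tilde w_j-w_j|\le\frac{2|s|\delta}{1-|s|}\le\delta .$$

Make the last evaluation. The numbers $\exp(2\tilde w_j)$ and $\exp(2y)$ are known exactly and lie in $[1/2,3/2]$. Using the series of the logarithm and bisection, compute integers $W_j$ and $Y$ with
$$|W_j-\tilde w_j/\delta|\le1,\qquad|Y-y/\delta|\le1 .$$
Then $|W\cdot e-Y|\le2n+1$. So the point $(e,W\cdot e)$ of the lattice $\{(m,W\cdot m):m\in\Z^r\}$ lies within distance $3r$ of $(0,Y)$. The close vector algorithm finds $\hat e\in\Z^r$ such that $(\hat e,W\cdot\hat e)$ lies within distance $3r2^r$ of $(0,Y)$.

Put $m=\hat e-e$. Both $\|m\|_1$ and $|W\cdot m|$ are at most $6r^22^r\le B_r$. Thus $m$ is short and $|\tilde w\cdot m|\le2B_r\delta$. Now \eqref{e:loglower} gives
$$\Bigl|\sum_jm_j\Im\tilde\tau_j^l\Bigr|\le4rB_r2^{hD}\delta\qquad(1\le l\le D).$$
Define $\tilde\pi_l$ by \eqref{e:power}, with $\tilde\tau_j$ and $\hat e$ in place of $\tau_j$ and $e$. Since $|\tilde\tau_j^l-\tau_j^l|\le l\delta$, we obtain
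$$|\tilde\pi_l-\pi_l|\le\eta:=\bigl(4rB_r2^{hD}+2n^2\bigr)\delta\qquad(1\le l\le n).$$

Write $f=\sum_jc_jx^j$. Newton's identities read $c_0=1$ and $jc_j=-\sum_{l=1}^j\pi_lc_{j-l}$. Let $\tilde f=\sum_{j\le n}\tilde c_jx^j$ be computed from the $\tilde\pi_l$ by the same rule. We have $|\pi_l|\le n$, so if $\eta\le1$, induction gives
$$|c_j|\le(n+1)^j,\qquad|\tilde c_j-c_j|\le j(n+1)^{j-1}\eta .$$
Output $\tilde p(x)=|p(k)|\,\tilde f(R(x-k))$. We have $\|(R(x-k))^j\|_1\le(R(2n+1))^n$ for $j\le n$, and $|p(k)|\le(2n)^n\|p\|_1$. Hence, for $u=|p(k)|/p(k)$,
$$\|\tilde p-up\|_1\le2^{O(n^2\log(n+1))}\,\eta\,\|p\|_1\le2^{O(n^9)}\,\delta\,\|p\|_1 ,$$
with absolute constants. It suffices to take $b=\lceil\log_2(1/\varepsilon)\rceil+O(n^9)$. Every step then has a cost polynomial in $n$ and $b$.
\end{proof}

\begin{remark}\label{r:feedback}
Very little adaptation is used. In Theorems~\ref{t:real} and~\ref{t:complex} the last node comes from a fixed list of polynomial length, so it depends on the data through only $O(\log n)$ bits. For exact identification this order cannot be lowered. The list and the initial nodes together must determine $p$ nonadaptively. This takes at least $2n+1$ nodes in the real case \cite[Theorem 1]{PS26} and at least $3n+1$ in the complex case \cite[Theorem II]{Fin}. In both cases the list must therefore have at least $n$ elements.
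\end{remark}

\begin{remark}\label{r:plain}
Exact complex identification without root extraction is possible at polynomial cost with $3n+1$ adaptive evaluations. The first $2n+1$, at real nodes, give $P=p\bar p$; assume that $P\ne0$. Maintain a complex subspace $E\ni p$, starting with $E=\C_n[x]$.

While $\dim E\ge2$, take independent $q_1,q_2\in E$ and find $z$ with
$$P(\bar z)\bigl(q_1(z)q_2(\bar z)-q_2(z)q_1(\bar z)\bigr)\ne0 .$$
The left side is a nonzero polynomial of degree at most $4n$ in $\Re z$ and $\Im z$, so a search of the grid $\{0,\ldots,4n\}^2$ succeeds. One evaluation at $z$ gives $c=|p(z)|^2/P(\bar z)$, and $p(z)=c\,p(\bar z)$. By the choice of $z$, this linear condition lowers $\dim E$ by one. After $n$ steps $E=\C p$, and one nonzero answer fixes the scale.
\end{remark}

\section{Summary and further work}
\label{s:summary}

For real polynomials, the least number of phaseless evaluations that allows identification in polynomial time is $n+2$, the same as with unlimited time. For complex polynomials it is $2n+2$ on a machine that can extract roots. On the machine of \cite{PS19} we have obtained recovery from $2n+2$ evaluations only to a prescribed accuracy. For exact recovery on that machine, Theorem~\ref{t:lower} and Remark~\ref{r:plain} place the number between $2n+2$ and $3n+1$, and we have not determined it.

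Two further questions remain. Theorem~\ref{t:lower} concerns exact identification, and we do not know whether approximate recovery is possible with fewer evaluations. Also, our algorithms assume exact answers, and the last node may have as many as $O(n^8)$ bits. It would be useful to know how short this node can be while the cost remains polynomial.

\end{document}
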